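# LOCAL POLYNOMIAL BACKFITTING OF A BIVARIATE ADDITIVE MODEL WITH HIGHLY CORRELATED COVARIATES

Claude

*Autonomous unpublished manuscript*

The bias and variance formulas of Opsomer and Ruppert for backfitting require weakly dependent covariates. This article treats smooth designs that fill a band of width $b$ around the diagonal of the unit square, where $b$ may be fixed or tend to zero. The local polynomials have odd degree, and the bandwidths satisfy $\max\{\log n/(nb),\,b\sqrt{\log n/n}\}\ll h\ll b^{5/4}$. Backfitting is shown to converge with high probability, and its conditional bias and variance are computed. The variance has four terms, of orders $1/(nh)$, $1/(nb^2)$, $h/(nb^4)$ and $1/(n^2hb^4)$. For designs of the form $Z=X+bU$ with $b=n^{-a}$, $0<a<4/9$, some bandwidth in this range gives consistent component estimators if and only if $a<3/8$. Symmetrizing the smoothers removes the last two terms and gives consistency for all $0<a<1/2$.

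*Key words and phrases.* Additive model, backfitting, concurvity, local polynomial regression, rates of convergence.

## 1. Introduction

Additive models describe the effect of each covariate by a curve whose shape is left to the data. They go back to Friedman and Stuetzle (1981) and are treated at length by Hastie and Tibshirani (1990). With two covariates the model is
$$E(Y\mid X=x,Z=z)=\alpha+m_1(x)+m_2(z),$$
and it is commonly fitted by the backfitting algorithm of Buja, Hastie and Tibshirani (1989).

For backfitting with local polynomials, the basic result is Theorem 4.1 of Opsomer and Ruppert (1997). It gives the conditional bias and shows that each component has the variance of a univariate smoother. The joint density $f$ of the covariates and its marginals $f_1,f_2$ must satisfy
$$\sup_{x,z}\left|\frac{f(x,z)}{f_1(x)f_2(z)}-1\right|<1.\tag{1}$$
Wand (1999) added a central limit theorem, Opsomer (2000) considered more covariates, and Xia (2009) addressed convergence without (1) for Nadaraya–Watson smoothers. Other work changes the estimator. The smooth backfitting method of Mammen, Linton and Nielsen (1999) does not need (1), and Wahl (2014) gives risk bounds for series estimators that are explicit in the maximal correlation.

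The closest work on strong dependence is that of Jiang, Fan and Fan (2010). Motivated by microarray and interest rate data, they model the covariates as $Z=X+bU$ with $b\to0$. They point out that the asymptotic behavior of backfitting is unknown in this setting and that even its convergence is in doubt. They use instead an integration estimator, whose standard deviation has order $1/(b\sqrt n)$.

We study two questions about the ordinary backfitting estimator:

1. Does the algorithm converge when the correlation tends to one?
2. What replaces the Opsomer–Ruppert formulas, and how much correlation can the estimator tolerate?

We answer both for smooth designs in a band of width $b\in(0,1]$, odd degrees, and the bandwidths of Assumption 3 below. In the model $Z=X+bU$, with common degree $p$ and bandwidth $h$, the bias of a component is of order $h^{p+1}/b^2$. Its variance at an interior point is asymptotic to
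$$\frac{c_1}{nh}+\frac{c_2}{nb^2}+\frac{c_3h}{nb^4}+\frac{c_4}{n^2hb^4},$$
with explicit positive constants. Only the first term appears in the earlier theory of backfitting. The last two arise because the columns of a local polynomial smoother matrix do not sum to one. Throughout our bandwidth range they destroy consistency once $b=O(n^{-3/8})$, although the components can still be estimated by other means.

The proofs use the Hilbert space view of additive models found in Mammen, Linton and Nielsen (1999). Empirical and population norms are compared by matrix concentration, as in Rudelson (1999) and Wahl (2014). Stability comes from perturbing a coercive bilinear form, a standard device of numerical analysis. The main work is to control the perturbation while the coercivity constant, of order $b^2$, tends to zero.

Section 2 defines the estimators and Section 3 proves that they exist. Section 4 gives their bias and variance. Section 5 treats symmetrized smoothers.

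## 2. Definition of the estimators

We observe $n$ independent copies $(X_i,Z_i,Y_i)$ of $(X,Z,Y)$, where
$$Y=\alpha+m_1(X)+m_2(Z)+\varepsilon.$$
The density $f$ of $(X,Z)$ on $[0,1]^2$ may change with $n$. The error is independent of $(X,Z)$ and has a fixed law with mean 0 and variance $\sigma^2>0$. The $m_j$ are fixed, apart from the additive constants that give them mean zero.

A function with index 1 is evaluated at $X$, and one with index 2 at $Z$. Where convenient it is identified with its vector of sample values. We write $P_n$ for the sample average and $P$ for integration against $f$, with random functions held fixed. Put $\langle y,y'\rangle_n=P_n(yy')$, with norm $\|\cdot\|_n$. The norms $\|\cdot\|_1$, $\|\cdot\|_2$, $\|\cdot\|_\infty$ and the Sobolev space $H^1$ refer to Lebesgue measure on $[0,1]$. Let
$$\Pi_1g_2(x)=E\{g_2(Z)\mid X=x\},\qquad \Pi_2g_1(z)=E\{g_1(X)\mid Z=z\}.$$

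Covariate $j$ is smoothed with kernel $K$, bandwidth $h_j$ and degree $p_j$. Put $s_j=p_j+1$. When only one covariate is involved we drop $j$, and then $f$, $F$ and $F_n$ denote its density, distribution function and empirical distribution function. With $K_h(u)=K(u/h)/h$ and $v(u)=(1,u,\dots,u^p)^T$, define
$$\hat M(x)=\int (vv^T)\Big(\frac{t-x}h\Big)K_h(t-x)\,dF_n(t),\qquad \psi(x,t)=e_1^T\hat M(x)^{-1}v\Big(\frac{t-x}h\Big)K_h(t-x).$$
For $y\in\mathbb R^n$, the smoother, its transpose and its centered version are
$$Sy(x)=\langle\psi(x,\cdot),y\rangle_n,\qquad S^Ty(t)=\langle\psi(\cdot,t),y\rangle_n,\qquad S^*y=Sy-P_nSy.$$
The smoother $S$ reproduces polynomials of degree $p$. Its column sums are the sample values of $w=S^T1$. The backfitting estimators are $\hat\alpha=\bar Y$ and the solutions of
$$\hat m_1=S_1^*(Y-\hat m_2),\qquad \hat m_2=S_2^*(Y-\hat m_1).\tag{2}$$
At the observation points these are the estimators of Opsomer and Ruppert (1997).

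Let $N(x)$ and $k(x,t)$ be defined like $\hat M(x)$ and $\psi(x,t)$, with Lebesgue measure on $[0,1]$ in place of $dF_n$. For $x\in[h,1-h]$, $N(x)$ is a constant matrix $N$, and $k(x,t)=h^{-1}K_{(p)}((t-x)/h)$ with $K_{(p)}=e_1^TN^{-1}vK$. The usual kernel constants are
$$R(x)=h\int_0^1k(x,t)^2dt,\qquad \mu(x)=h^{-s}\int_0^1k(x,t)(t-x)^s\,dt,$$
with interior values $R$ and $\mu$. We also need
$$\omega(t)=\int_0^1k(x,t)\,dx-1,\qquad \lambda=\frac1h\int_0^{1/2}\omega^2,\qquad \chi(x)=\int_0^1k(x,t)\omega(t)\,dt,$$
$$J(r)=K_{(p)}(r)-\int K_{(p)}(u+r)\,v(u+r)^TN^{-1}v(u)K(u)\,du,\qquad \kappa=\int J^2.$$
The function $\omega$ vanishes on $[2h,1-2h]$, and $\chi$ vanishes on $[3h,1-3h]$. For $h<1/4$, the numbers $\lambda$ and $\kappa$ depend only on $K$ and $p$.

## 3. Existence

Let $\underline h=\min(h_1,h_2)$, $\bar h=\max(h_1,h_2)$ and $\eta=\{\log n/(n\underline h)\}^{1/2}$.

**Assumption 1.** $K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$. Also $K(0)>0$, $K'$ has bounded variation, and $p_1,p_2$ are odd.

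**Assumption 2.** The joint density is twice continuously differentiable on $[0,1]^2$. There are $b=b_n\in(0,1]$ and constants $c\in(0,1)$ and $C$, not depending on $n$, such that:

(i) $f(x,z)=0$ if $|x-z|>b$, and $f(x,z)\ge c/b$ if $|x-z|\le cb$;

(ii) $|\partial_x^if|+|\partial_z^if|\le Cb^{-1-i}$ for $i=0,1,2$;

(iii) $\|f_1'\|_1+\|f_2'\|_1\le C$.

**Assumption 3.** As $n\to\infty$,
$$\frac{\bar h}{b^{5/4}}\to0,\qquad \frac{n\underline h\,b}{\log n}\to\infty,\qquad \frac{n\underline h^2}{b^2\log n}\to\infty.$$

The constants in $\lesssim$ and $O(\cdot)$, and the sequences in $o(\cdot)$, are nonrandom and uniform over the points and functions involved. All bounds are for large $n$.

Assumption 2 gives $f_j\asymp1$, $|f_j^{(i)}|\lesssim b^{-i}$ for $i\le2$, and $\|f_j'\|_2\lesssim b^{-1/2}$. Assumption 3 gives $n^3\underline h^4\to\infty$ and
$$\bar h=o(b),\qquad \eta^2=o(b),\qquad \eta\,\underline h^{-1/2}=o(1/b),\qquad \eta^3=o\{1/(n\underline h)\}.\tag{3}$$

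Our main example is a *ridge design*. This means that $b\to0$ and
$$f(x,z)\ \propto\ b^{-1}q\{x,(z-x)/b\}\quad\text{on }[0,1]^2.$$
Here $q$ is a fixed, twice continuously differentiable probability density on $[0,1]\times\mathbb R$, with $q(x,0)>0$ for all $x$ and $q(x,u)=0$ for $|u|\ge1$. It is the model $Z=X+bU$ conditioned on the unit square. Assumption 2 holds. In particular, (iii) holds because $f_j'$ is $O(1/b)$ within $b$ of an endpoint and $O(1)$ elsewhere.

For a pair $g=(g_1,g_2)$, write $g_+=g_1(X)+g_2(Z)$ and
$$|g|^2=Pg_+^2,\qquad \|g\|^2=|g|^2+h_1^2\|g_1'\|_2^2+h_2^2\|g_2'\|_2^2.$$
Let $\mathcal H$ be the space of $H^1$ pairs with $P_ng_1=P_ng_2=0$. The lemmas are proved in the appendices. Every statement has a counterpart with the covariates interchanged.

**Lemma 3.1.** *Under Assumption 2, for each square integrable pair $g$ there is $\bar g\in H^1$ with*
$$\|g_1-\bar g\|_2+\|g_2+\bar g\|_2+b\|\bar g'\|_2\lesssim|g|.$$
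*Moreover, $u=\Pi_1g_2$ satisfies*
$$b\|u'\|_2+b^2\|u''\|_2+b^{1/2}\|u+\bar g\|_\infty+b^{3/2}\|u'\|_\infty\lesssim|g|.$$

**Lemma 3.2.** *Suppose that Assumption 2 holds, $\bar h=o(b)$ and $\eta\to0$. On an event $\mathcal E_n$ of probability at least $1-n^{-2}$, all $H^1$ pairs satisfy*
$$|(P_n-P)(g_+\phi_+)|\lesssim\eta\|g\|\,\|\phi\|.\tag{4}$$
*On the same event, for either covariate and every function $U$ vanishing outside an interval of length $4h$,*
$$\Big|\int U\,d(F_n-F)\Big|\lesssim h\eta\,\mathrm{TV}(U),\tag{5}$$
*where $\mathrm{TV}$ is total variation on $\mathbb R$.*

We work on $\mathcal E_n$ from now on. For either covariate, let $\iota$ be the indicator of $[0,2h]\cup[1-2h,1]$, and put
$$\vartheta(t)=\int_{|y-t|\le2h}|f'(y)|\,dy,\qquad \zeta=\eta+\vartheta+\iota.$$
Then $\|\vartheta\|_\infty\lesssim h/b$, $\|\vartheta\|_2\lesssim h/\sqrt b$, $\|\zeta\|_\infty\lesssim1$ and $\|\zeta\|_2\lesssim\eta+\sqrt h$. If $U$ vanishes outside $[t-2h,t+2h]$, then (5) gives
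$$\int U\,dF_n=f(t)\int_0^1U+O\{h\,\mathrm{TV}(U)(\eta+\vartheta(t))\}.\tag{6}$$
In particular, an interval of length $4h$ contains $O(nh)$ observations.

**Lemma 3.3.** *Under Assumption 1 and the conditions of Lemma 3.2, every $\hat M(x)$ is invertible and the following hold.*

(a) *$|\psi|+h|\partial_x\psi|+h|\partial_t\psi|\lesssim1/h$. If $|x-t|\le h$, then $f(t)\psi(x,y)=k(x,y)+O\{(\eta+\vartheta(t))/h\}$.*

(b) *$|w-1-\omega|\lesssim\eta+\vartheta$ and $|w-1|+h|w'|\lesssim\zeta$.*

(c) *If $\theta=Sy$ or $\theta=S^Ty$, then $\|\theta\|_2+h\|\theta'\|_2\lesssim\|y\|_n$. If $u\in H^1$, and $\rho=Su-u$ or $\rho=S^Tu-wu$, then*
$$\|\rho\|_n+\|\rho\|_2+h\|\rho'\|_2+\sqrt h\,\|\rho\|_\infty\lesssim h\|u'\|_2.$$

We record three consequences. First, let $\phi\in\mathcal H$. Applying (4) to $(\phi_1-\bar\phi,0)$ and $(0,\phi_2+\bar\phi)$ gives the first bound below. The second follows because $P_n\phi_1=0$ and the oscillation of $\bar\phi$ is at most $\|\bar\phi'\|_2$:
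$$\|\phi_1-\bar\phi\|_n+\|\phi_2+\bar\phi\|_n\lesssim\|\phi\|,\qquad \|\bar\phi\|_\infty+\|\phi_j\|_2+\|\phi_j\|_n\lesssim\|\phi\|/b.\tag{7}$$

Second, put $\xi=g_2-\Pi_1g_2$. The pair $(-\Pi_1g_2,g_2)$ has norm $O(\|g\|)$. Also $P\xi^2\le|g|^2$, and $P(\theta\xi)=0$ for each function $\theta$ of $X$. Hence (4) gives
$$|\langle\theta,\xi\rangle_n|\lesssim\eta(\|\theta\|_2+h_1\|\theta'\|_2)\|g\|,\qquad \|\xi\|_n\lesssim|g|+\sqrt\eta\,\|g\|.\tag{8}$$

Third, taking $\theta=S_1^Ty$ for arbitrary $y$ shows that $\|S_1\xi\|_n\lesssim\eta\|g\|$. Writing $g_2=\Pi_1g_2+\xi$ and using Lemma 3.3(c), we obtain
$$h_1\|(S_1g_2)'\|_2\lesssim|g|+\sqrt\eta\,\|g\|,\qquad \|S_1g_2-\Pi_1g_2\|_n=o(\|g\|).\tag{9}$$

The bilinear form of the estimating equations is
$$Q(g,\phi)=\langle\phi_1,g_1+S_1g_2\rangle_n+\langle\phi_2,g_2+S_2g_1\rangle_n.$$

**Lemma 3.4.** *Under Assumptions 1–3, for all $H^1$ pairs $g$ and all $\phi\in\mathcal H$,*
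$$Q(g,\phi)=P(g_+\phi_+)+o(\|g\|\,\|\phi\|).$$

**Theorem 3.1.** *Under Assumptions 1–3 there is $c'>0$ such that, for large $n$ and with probability at least $1-n^{-2}$, the matrix $S_1^*S_2^*$ has spectral radius at most $1-c'b^2$. On this event (2) has a unique solution, and backfitting converges to it from every starting value.*

**Proof.** Suppose that $S_1^*S_2^*y=\theta^2y$ with $y\ne0$ and $|\theta|\ge1/2$. Choose the root with $\operatorname{Re}\theta\ge0$. Set $g_2=-\theta^{-1}S_2^*y$ and $g_1=-\theta^{-1}S_1^*g_2$. Then $g_1$ has sample values $y$, so $\theta g_j+S_j^*g_{3-j}=0$ for $j=1,2$.

The preceding bounds extend to complex pairs, and (9) gives $\|g\|\lesssim|g|$. Apply Lemma 3.4 with $\phi$ the complex conjugate of $g$:
$$(1-\theta)(\|g_1\|_n^2+\|g_2\|_n^2)=|g|^2\{1+o(1)\}.$$
Thus $\theta=1-t\{1+o(1)\}$ with $t$ real, and $t\gtrsim b^2$ by (7). Since $\operatorname{Re}\theta\ge0$, we have $t\le1+o(1)$. Therefore $|\theta|^2\le1-t/2$. The last assertion follows because $S_1^*S_2^*$ is the iteration matrix of backfitting. □

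**Remark 3.1.** With $b=1$, Assumption 2 admits every fixed, twice continuously differentiable density that is positive on the diagonal, whether or not (1) holds. In a ridge design, the left side of (1) has order $1/b$, and $1-\operatorname{corr}(X,Z)\asymp b^2$. If $b=n^{-a}$, bandwidths satisfying Assumption 3 exist exactly when $a<4/9$.

## 4. Conditional mean-squared error properties

**Assumption 4.** $m_j$ has $s_j$ continuous derivatives on $[0,1]$.

The dependence between the covariates enters through one deterministic pair. For $x\in[0,1]$, let $\gamma^x=(\gamma_1^x,\gamma_2^x)$ satisfy $P\gamma_1^x=P\gamma_2^x=0$ and
$$P(\gamma_+^xg_+)=Pg_2-\Pi_1g_2(x)\quad\text{for all square integrable pairs }g.\tag{10}$$
Equivalently,
$$\gamma_1^x+\Pi_1\gamma_2^x=0,\qquad \gamma_2^x+\Pi_2\gamma_1^x=1-\frac{f(x,\cdot)}{f_1(x)f_2(\cdot)}.\tag{11}$$
Lemma 4.1 below shows that this pair exists and is unique. Put $\beta_j=\mu_jh_j^{s_j}m_j^{(s_j)}/s_j!$ and
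$$B_1(x)=\frac{\mu_1(x)h_1^{s_1}}{s_1!}m_1^{(s_1)}(x)-P\beta_1+P(\gamma_1^x\beta_1)+P(\gamma_2^x\beta_2).$$
Define $B_2$ by interchanging the covariates. For a continuous pair $\Gamma$, let
$$T_n(\Gamma)=\sum_{j=1}^2\Big[\lambda_jh_j\{f_j(0)\Gamma_j(0)^2+f_j(1)\Gamma_j(1)^2\}+\frac{\kappa_j}{nh_j}\int_0^1\Gamma_j^2\Big].$$
The remainders are measured by
$$A_n=h_1^{s_1}+h_2^{s_2},\qquad \Omega_n=\bar h+\frac1{n\underline h},\qquad V_n=\frac1{h_1}+\frac1{b^2}+\frac{\Omega_n}{b^4}.$$
Write $\mathbf X,\mathbf Z$ for the observed covariates. MASE denotes the conditional expectation of $\|\hat\alpha+\hat m_1+\hat m_2-\alpha-m_1-m_2\|_n^2$.

**Theorem 4.1.** *Under Assumptions 1–4, uniformly in $x\in[0,1]$, and hence at all observation points,*
$$E\{\hat m_1(x)-m_1(x)\mid\mathbf X,\mathbf Z\}=B_1(x)+O_p(n^{-1/2})+o_p(A_n/b^2),$$
$$\operatorname{Var}\{\hat m_1(x)\mid\mathbf X,\mathbf Z\}=\frac{\sigma^2}n\Big[\frac{R_1(x)}{h_1f_1(x)}+\{1+2\chi_1(x)\}\gamma_1^x(x)+T_n(\gamma^x)+o_p(V_n)\Big].$$
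*For the fitted surface,*
$$\mathrm{MASE}=P(B_1\beta_1)+P(B_2\beta_2)+\sigma^2\Big(\frac{R_1}{nh_1}+\frac{R_2}{nh_2}\Big)+o_p\Big(\frac{A_n^2}{b^2}+\frac1{n\underline h}\Big).$$

For a ridge design these expressions have a closed form. Let $f_0(t)=\int q(t,u)\,du$, with distribution function $F_0$. Let $\tau(t)$ be $f_0(t)$ times the variance of the density $q(t,\cdot)/f_0(t)$, and put
$$G(x,y)=\int_0^1\frac{\{F_0(t)-1(x\le t)\}\{F_0(t)-1(y\le t)\}}{\tau(t)}\,dt.$$

**Corollary 4.1.** *Consider a ridge design under Assumptions 1, 3 and 4. Fix $x\in(0,1)$ and put $\beta(t)=\beta_1(t)-\beta_2(t)$. The conditional bias of $\hat m_1(x)$ is*
$$b^{-2}\int G(x,t)\beta(t)\,dF_0(t)+O_p(n^{-1/2})+o_p(A_n/b^2).$$
*Its conditional variance is $\sigma^2\{1+o_p(1)\}$ times*
$$\frac{R_1}{nh_1f_0(x)}+\frac{G(x,x)}{nb^2}+\sum_{j=1}^2\frac{\lambda_jh_j}{nb^4}\sum_{e\in\{0,1\}}f_j(e)G(x,e)^2+\sum_{j=1}^2\frac{\kappa_j}{n^2h_jb^4}\int_0^1G(x,t)^2dt,\tag{12}$$
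*and (12) has exact order $V_n/n$. Standardized by its conditional mean and variance, $\hat m_1(x)$ is asymptotically standard normal. The bias term of the MASE is*
$$b^{-2}\iint G(y,t)\beta(y)\beta(t)\,dF_0(y)\,dF_0(t)+o_p(A_n^2/b^2).$$

**Corollary 4.2.** *Consider a ridge design with $b=n^{-a}$, $0<a<4/9$, under Assumptions 1 and 4. Fix $x\in(0,1)$.*

(a) *Bandwidths satisfying Assumption 3 can be chosen to make $\hat m_1(x)$ consistent if and only if $a<3/8$.*

(b) *Suppose that $s_1=s_2=s$, $h_1=h_2=h$ and $\int G(x,\cdot)(m_1^{(s)}-m_2^{(s)})\,dF_0\ne0$. Among bandwidths satisfying Assumption 3, the smallest order of the conditional mean-squared error of $\hat m_1(x)$ is as follows.*

| Range of $a$ | Attained at | Mean-squared error |
|---|---|---|
| $0<a\le1/(4s-2)$ | $h=(b^4/n)^{1/(2s+1)}$ | $n^{-(2s-4a)/(2s+1)}$ |
| $1/(4s-2)\le a\le1/4$ | $h=b^2$ | $n^{-(1-2a)}$ |
| $1/4\le a<3/8$ | $h=n^{-1/2}$ | $n^{-(3/2-4a)}$ |

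**Remark 4.1.** For fixed $b$, only the first variance term matters. At interior points, (10) gives
$$B_1=(I-\Pi_1\Pi_2)^{-1}\{\beta_1-P\beta_1-\Pi_1(\beta_2-P\beta_2)\},$$
with the inverse taken on centered functions. These are the component formulas of Opsomer and Ruppert in integral form, without (1). In this case we require more regularity of $f$ and $K$ than they do, and also $n\underline h^2/\log n\to\infty$. For the fitted surface we give the averaged error only.

**Remark 4.2.** In a ridge design with $h_1\asymp h_2\asymp h$, the univariate variance formula is valid if and only if $h=o(b^2)$ and $nb^4\to\infty$. With the customary $h\asymp n^{-1/5}$, it already fails when $1-\operatorname{corr}(X,Z)\asymp n^{-1/5}$. The variance part of the MASE is unchanged, so that criterion gives no warning of the instability of the components.

**Remark 4.3.** A smoothing step changes the mean of the noise by $\langle w-1,\varepsilon\rangle_n$. The function $w-1$ has size 1 near the endpoints and size $(nh)^{-1/2}$ elsewhere. Backfitting amplifies such smooth errors by $b^{-2}$, which explains the last two terms of (12). We make no claim about bandwidths outside Assumption 3, and the threshold $3/8$ refers to that range.

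The proof needs two more lemmas.

**Lemma 4.1.** *Under Assumption 2, $\gamma^x$ exists and is unique, and*
$$|\gamma^x|\lesssim b^{-1},\qquad \|\gamma_j^x\|_\infty+\|(\gamma_j^x)'\|_2\lesssim b^{-2}.$$
*Thus all the functions $b^2\gamma_j^x$ lie in one compact subset of $C[0,1]$. In a ridge design, $b^2\gamma_1^x(t)\to G(x,t)$ and $b^2\gamma_2^x(t)\to-G(x,t)$ uniformly in $(x,t)$.*

**Lemma 4.2.** *Under Assumptions 1–3, uniformly for $\Gamma_1,\Gamma_2$ in any fixed compact subset of $C[0,1]$,*
$$P\{(w_1-1)\Gamma_1+(w_2-1)\Gamma_2\}^2=T_n(\Gamma)+o_p(\Omega_n).$$
*Also $\|w_j-1\|_n^2=O_p(\Omega_n)$, $\lambda_j>0$ and $\kappa_j>0$.*

**Proof of Theorem 4.1.** The errors $\delta_j=\hat m_j-(m_j-P_nm_j)$ form a pair in $\mathcal H$. By (2),
$$\delta_j+S_j\delta_{3-j}=r_j+\text{constant},\qquad j=1,2,\tag{13}$$
with $r_j=(S_jm_j-m_j)+S_j\varepsilon$. By Theorem 3.1, (13) has exactly one solution in $\mathcal H$ for every $H^1$ pair $r$. We may therefore treat the two parts of $r$ separately.

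*Step 1: linearization.* For $\phi\in\mathcal H$, (13) gives
$$Q(\delta,\phi)=\ell(\phi):=\langle\phi_1,r_1\rangle_n+\langle\phi_2,r_2\rangle_n.$$
Let $\|\ell\|_*$ be the norm of this functional on $(\mathcal H,\|\cdot\|)$. Lemma 3.4 with $\phi=\delta$ gives $|\delta|^2\le\|\ell\|_*\|\delta\|+o(\|\delta\|^2)$. Differentiating (13) and using (9) gives $\|\delta\|\lesssim|\delta|+\sum_jh_j\|r_j'\|_2$. Hence
$$\|\delta\|\lesssim\|\ell\|_*+\sum_jh_j\|r_j'\|_2.\tag{14}$$

Since $P_n\delta_1=P_n\delta_2=0$,
$$\delta_1(x)=r_1(x)-P_nr_1-S_1\delta_2(x)+\langle w_1-1,\delta_2\rangle_n.$$
The last term is $o(\|\delta\|/b)$, by (7) and Lemma 3.3(b). Put $u=\Pi_1\delta_2$. Lemma 3.1, (8) with $\theta=\psi_1(x,\cdot)$, and (3) give
$$|S_1\delta_2(x)-u(x)|\lesssim h_1\|u'\|_\infty+\eta h_1^{-1/2}\|\delta\|=o(\|\delta\|/b).$$
By (4) and (7), $|P\delta_2|\lesssim\eta\|\delta\|/b$. Writing $\gamma=\gamma^x$, we get from (10) that $-u(x)=P(\delta_+\gamma_+)+o(\|\delta\|/b)$.

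Let $t_j=P_n\gamma_j$ and $\gamma^\circ=(\gamma_1-t_1,\gamma_2-t_2)\in\mathcal H$. By Lemma 4.1 and (4),
$$\|\gamma\|+\|\gamma^\circ\|\lesssim1/b,\qquad |t_j|\lesssim\eta/b^2,\qquad |t_1+t_2|\lesssim\eta/b.\tag{15}$$
Lemma 3.4 now gives $P(\delta_+\gamma_+)=Q(\delta,\gamma^\circ)+o(\|\delta\|/b)$. Therefore, uniformly in $x$ and $r$,
$$\delta_1(x)=r_1(x)-P_nr_1+\ell(\gamma^\circ)+o(\|\delta\|/b).\tag{16}$$
Also, by (4) and Lemma 3.4,
$$\|\delta_+\|_n^2=\ell(\delta)+o(\|\delta\|^2).\tag{17}$$

*Step 2: bias.* Take $r_j=S_jm_j-m_j$. Use the identity $S\pi=\pi$ and its derivative, with $\pi$ the Taylor polynomial of degree $p_j$ of $m_j$ at $x$. This gives $|r_j|+h_j|r_j'|\lesssim h_j^{s_j}$. With Lemma 3.3(a) and (6), it also gives
$$r_j(x)=\mu_j(x)h_j^{s_j}m_j^{(s_j)}(x)/s_j!+o(h_j^{s_j}).$$
By (7) and (14), $\|\delta\|\lesssim A_n/b$.

Apart from $O(nh_j)$ boundary observations, $r_j=\beta_j+o(h_j^{s_j})$. The functions $b^2\gamma_j^x\beta_j/h_j^{s_j}$ lie in a fixed compact subset of $C[0,1]$. On that set $P_n-P$ tends to zero uniformly in probability, by Chebyshev's inequality and a finite covering. With (15), this gives
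$$\ell(\gamma^\circ)=P(\gamma_1\beta_1)+P(\gamma_2\beta_2)+o_p(A_n/b^2).$$
Thus (16) yields $\delta_1(x)=B_1(x)+o_p(A_n/b^2)$ uniformly. The bias formula follows because $P_nm_1=O_p(n^{-1/2})$. Since $|B_j|\lesssim A_n/b^2$, (17) also yields
$$\|\delta_+\|_n^2=P(B_1\beta_1)+P(B_2\beta_2)+o_p(A_n^2/b^2).\tag{18}$$

*Step 3: variance of a component.* Take $r_j=S_j\varepsilon$, where for the moment $\varepsilon$ is any vector. Then $\ell(\phi)=\langle S_1^T\phi_1+S_2^T\phi_2,\varepsilon\rangle_n$, and
$$S_1^T\phi_1+S_2^T\phi_2=\phi_++\sum_j(w_j-1)\phi_j+\rho_1+\rho_2,\tag{19}$$
with $\rho_j$ as in Lemma 3.3(c). Put $\Lambda=1+\sum_j\|w_j-1\|_n/b$. Splitting off $\pm\bar\phi$ from $\phi_j$ and using (7) shows that (19) has empirical norm $O(\Lambda\|\phi\|)$. So (14) gives $\|\delta\|\lesssim\Lambda\|\varepsilon\|_n$. By Lemma 4.2, $\Lambda^2/b^2=O_p(V_n)$.

Write $\delta_1(x)=\langle W,\varepsilon\rangle_n$, so that the conditional variance is $\sigma^2\|W\|_n^2/n$. Define
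$$\Phi=(\psi_1(x,\cdot)+w_1\gamma_1,\ w_2\gamma_2).$$
Equation (16) holds for every vector $\varepsilon$. Together with (15) and (19), it gives
$$\|W-\Phi_+\|_n\lesssim\|w_1\|_n+\bar h/b^2+\eta\Lambda/b+o(\Lambda/b)=o_p(V_n^{1/2}).\tag{20}$$
By Lemmas 3.3 and 4.1, $\|\Phi\|^2\lesssim h_1^{-1}+b^{-2}+(\eta^2+\bar h)b^{-4}$. Hence (3) and (4) give $\|\Phi_+\|_n^2=P\Phi_+^2+o(V_n)$.

Write $\Phi_+=\Psi+\gamma_++D_1+D_2$, where $\Psi=\psi_1(x,X)$ and $D_j=(w_j-1)\gamma_j$. Lemma 3.3(a), (10), (11) and Lemma 4.2 give
$$P\Psi^2=\frac{R_1(x)+o(1)}{h_1f_1(x)},\qquad P\gamma_+^2=\gamma_1(x),\qquad P(D_1+D_2)^2=T_n(\gamma)+o_p(\Omega_n/b^4).$$

It remains to find the cross terms. By (10), $P\{\gamma_+(\Psi+D_1)\}=0$. By Lemma 3.3(b) and Assumption 2,
$$\|\Pi_1D_2\|_\infty\lesssim b^{-2}(\eta+h_2/b)=o(b^{-2}).$$
So both $P(\Psi D_2)$ and $P(\gamma_+D_2)=PD_2-\Pi_1D_2(x)$ are $o(b^{-2})$. Finally, $|\gamma_1(t)-\gamma_1(x)|\lesssim\sqrt{h_1}\,b^{-2}$ when $|t-x|\le h_1$. Lemma 3.3(a,b) therefore gives
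$$P(\Psi D_1)=\chi_1(x)\gamma_1(x)+o(b^{-2}).$$
The sum of these terms is $O_p(V_n)$, and (20) completes the variance formula.

*Step 4: variance of the fitted surface.* Keep $r_j=S_j\varepsilon$, now with the actual errors, and write $E_\varepsilon$ for conditional expectation. On $\mathcal H$ use the two Hilbert norms
$$\mathcal N_{\underline h}(\phi)=\|\phi\|,\qquad \mathcal N_b(\phi)=\Big(|\phi|^2+b^2\sum_j\|\phi_j'\|_2^2\Big)^{1/2}.$$
For $d\in\{\underline h,b\}$, the value of (19) at an observation is at most a constant times
$$\Big(d^{-1/2}+\sum_j|w_j-1|/b\Big)\mathcal N_d(\phi).$$
This follows from (7), Lemma 3.3(c) and inequality (24) in Appendix B. The functional $\ell$ is $n^{-1}$ times the sum of these evaluation functionals, weighted by the independent errors. Consequently,
$$E_\varepsilon\sup_{\phi\ne0}\frac{\ell(\phi)^2}{\mathcal N_d(\phi)^2}\lesssim\frac{d^{-1}+\Lambda^2}n.\tag{21}$$
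Here $\underline h\Lambda^2=O_p\{\underline h+\bar h^2/b^2+1/(nb^2)\}=o_p(1)$. Lemma 3.3(a) gives $E_\varepsilon(\|r_j\|_n^2+h_j^2\|r_j'\|_2^2)\lesssim1/(nh_j)$. So (14) and (21) yield $E_\varepsilon\|\delta\|^2=O_p\{1/(n\underline h)\}$.

Let $\phi$ be the empirically centered version of $(\Pi_1\delta_2,\Pi_2\delta_1)$. Before centering, its sum is the sum of the two conditional expectations of $\delta_+$, minus $\delta_+$. Lemma 3.1 and (4) therefore give $\mathcal N_b(\phi)\lesssim\|\delta\|$. Substitute $\delta_j=S_j^*\varepsilon-S_j^*\delta_{3-j}$ into $\ell(\delta)$ in (17), and use (9):
$$\|\delta_+\|_n^2=\sum_j\|S_j^*\varepsilon\|_n^2-\ell(\phi)+o\Big(\|\delta\|^2+\sum_j\|r_j\|_n^2\Big).$$
By Cauchy–Schwarz and (21) with $d=b$, $E_\varepsilon|\ell(\phi)|=o_p\{1/(n\underline h)\}$.

By Lemma 3.3(a) and (6), $\|\psi_j(x,\cdot)\|_n^2=\{R_j(x)+o(1)\}/\{h_jf_j(x)\}$. Also $P_n(1/f_j)\to1$ in probability, and centering subtracts only $\sigma^2\|w_j\|_n^2/n$. Hence
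$$E_\varepsilon\|S_j^*\varepsilon\|_n^2=\sigma^2R_j\{1+o_p(1)\}/(nh_j).$$
The error of the fitted surface is $P_n\varepsilon$ plus the two versions of $\delta_+$ from Steps 2 and 4. The cross terms have conditional mean zero. Adding (18) and $\sigma^2/n$ proves the MASE formula. □

**Proof of Corollary 4.1.** Insert the limits of Lemma 4.1 into Theorem 4.1. To see that (12) has order $V_n/n$, note that $\lambda_j,\kappa_j$ and $G(x,x)$ are positive. Moreover, $G(x,0)$ and $G(x,1)$ cannot both vanish, because
$$F_0(x)G(x,0)+\{1-F_0(x)\}G(x,1)=\int_0^x\frac{F_0\{F_0-F_0(x)\}}\tau+\int_x^1\frac{(1-F_0)\{F_0(x)-F_0\}}\tau<0.$$

Next, $|\Phi_+|\lesssim h_1^{-1}+b^{-2}=o(\sqrt{nV_n})$. With (20), this gives $\max_iW_i^2/\sum_iW_i^2\to0$ in probability. Lindeberg's theorem, applied conditionally, proves normality.

For the MASE, write $\ell(\delta)=\langle\delta_1,r_1-r_2\rangle_n+\langle\delta_+,r_2\rangle_n$ in Step 2. The last term is $O(A_n^2/b)$. In the first, insert the uniform expansion of $\delta_1$ and use $|X-Z|\le b\to0$. □

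**Proof of Corollary 4.2.** If $a<3/8$, the choice $h_1=h_2=n^{-1/2}$ satisfies Assumption 3. It makes both $A_n/b^2$ and $V_n/n$ tend to zero.

For all bandwidths, $\Omega_n\ge2n^{-1/2}$, so $V_n/n\ge2n^{4a-3/2}$. If $a\ge3/8$, the conditional variance is therefore bounded away from zero in probability. Conditional asymptotic normality then rules out consistency, whatever the bias. This proves (a).

In (b), the conditional mean-squared error has exact order
$$\frac{h^{2s}}{b^4}+\frac1{nh}+\frac h{nb^4}+\frac1{n^2hb^4}.$$
Minimizing the sums of terms one and two, two and three, and three and four gives the three lower bounds in the table. In each range the stated bandwidth satisfies Assumption 3 and makes the other two terms no larger in order. □

## 5. Extension to symmetrized smoothers

The last two terms of (12) can be removed by replacing each $S$ in (2) by
$$\tilde Sy=Sy+S^T(y-Sy).$$
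This is a symmetric form of Tukey's (1977) twicing. At the observations, $I-\tilde S=(I-S)^T(I-S)$. Huang and Yu (2019) use different symmetric smoothers in backfitting. Let $\tilde m_j$ be the resulting estimators, and define $\tilde R(x)$ like $R(x)$ from the kernel
$$\tilde k(x,t)=k(x,t)+k(t,x)-\int_0^1k(y,x)k(y,t)\,dy.$$
The bandwidth condition can now be weakened.

**Assumption 3′.** $\bar h/b\to0$, $n\underline h/\log n\to\infty$ and $n\underline h^2/(b^2\log n)\to\infty$.

**Theorem 5.1.** *Under Assumptions 1, 2, 3′ and 4, the conclusion of Theorem 3.1 holds for the symmetrized smoothers. Uniformly in $x$, the conditional bias of $\tilde m_1(x)$ is $O_p(A_n/b+n^{-1/2})$, and*
$$\operatorname{Var}\{\tilde m_1(x)\mid\mathbf X,\mathbf Z\}=\frac{\sigma^2}n\Big[\frac{\tilde R_1(x)}{h_1f_1(x)}+\gamma_1^x(x)+o_p\Big(\frac1{h_1}+\frac1{b^2}\Big)\Big].$$
*In particular, if $b\to0$ and $nb^2/\log n\to\infty$, then $h_1=h_2=b^2$ makes $\tilde m_1(x)$ consistent.*

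**Proof.** Lemmas 3.1–3.3 and 4.1 apply under Assumption 3′. The kernel of $\tilde S$ is
$$\tilde\psi(x,t)=\psi(x,t)+\psi(t,x)-\int\psi(y,x)\psi(y,t)\,dF_n(y).$$
It is symmetric and vanishes for $|x-t|>2h$. It obeys the first bound in Lemma 3.3(a), and (6) gives $f(x)\tilde\psi(x,t)=\tilde k(x,t)+o(1/h)$. Since $\tilde S1=1$, symmetry gives $\tilde S^T1=1$. Thus Lemma 3.3(c) and (9) hold for $\tilde S$, with $w\equiv1$.

In decomposition (22) of Appendix A, the first term is now $O(\eta)$, by (8). The second equals $-\langle(S_1-I)\phi_1,(S_1-I)u\rangle_n=O(h_1/b)$. So Lemma 3.4 holds. The proofs of Theorem 3.1 and of (14)–(16) then apply unchanged.

For the bias, put $e_j=S_jm_j-m_j$. Now $r_j=e_j-S_j^Te_j$, so $|r_j|+h_j|r_j'|\lesssim h_j^{s_j}$. Also
$$\langle\phi_j,r_j\rangle_n=-\langle(S_j-I)\phi_j,e_j\rangle_n=O(A_n\|\phi\|).$$
Hence (14)–(16) give $\delta_1(x)=O(A_n/b)$.

For the variance, repeat Step 3 with $\Lambda=1$, $D_1=D_2=0$ and $\|\Phi\|^2\lesssim h_1^{-1}+b^{-2}$. Lemma 4.2 is not needed. Under the conditions of the last assertion, $h_j=b^2$ satisfies Assumption 3′, and both bias and variance tend to zero. □

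## APPENDIX A

### Proofs of lemmas

**Proof of Lemma 3.1.** Divide $[0,1]$ into cells $I_i$ of equal length $d\in[cb/4,cb/2]$. Let $a_i$ and $a_i'$ be the Lebesgue averages of $g_1$ and $g_2$ over $I_i$. Then
$$\int_{I_i}\int_{I_l}\{g_1(x)+g_2(z)\}^2dz\,dx=d\int_{I_i}(g_1-a_i)^2+d\int_{I_l}(g_2-a_l')^2+d^2(a_i+a_l')^2.$$
We have $f\ge c/b$ on $I_i\times I_l$ when $|i-l|\le1$. Summing over these rectangles gives
$$\sum_i\Big\{\int_{I_i}(g_1-a_i)^2+\int_{I_i}(g_2+a_i)^2\Big\}+b\sum_i(a_{i+1}-a_i)^2\lesssim|g|^2.$$
Let $\bar g$ interpolate the $a_i$ linearly between cell midpoints and be constant near the ends. This proves the first assertion.

Put
$$e(x)=b^{-1}\int_{|z-x|\le b}(|g_2+\bar g|+b|\bar g'|)(z)\,dz.$$
Then $\|e\|_2+b^{1/2}\|e\|_\infty\lesssim|g|$. For $i=0,1,2$, the function $\partial_x^i\{f(x,z)/f_1(x)\}$ is $O(b^{-1-i})$ and vanishes for $|z-x|>b$. Its integral over $z$ is 1 for $i=0$ and 0 otherwise. Integrating it against $g_2(z)+\bar g(x)$ gives $|u+\bar g|+b|u'|+b^2|u''|\lesssim e$. □

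**Proof of Lemma 3.3.** The matrices $N(x)$ are uniformly positive definite. By (6),
$$\hat M(x)=f(t)N(x)+O(\eta+\vartheta(t))\qquad(|x-t|\le h).$$
The derivatives of $\hat M$ and $N$ are $O(1/h)$. This proves (a). It also proves the same approximation with $h\partial_y$ applied to $\psi(x,y)$ and $k(x,y)$.

As functions of $x$, both $k(x,t)$ and $h\partial_tk(x,t)$ have variation $O(1/h)$. Hence (6) gives
$$w=1+\omega+O(\eta+\vartheta),\qquad hw'=h\omega'+O(\eta+\vartheta)$$
almost everywhere. Since $|\omega|+h|\omega'|\lesssim\iota$, (b) follows.

For (c), part (a) and Cauchy–Schwarz bound $\theta(x)^2+h^2\theta'(x)^2$ by $C(nh)^{-1}\sum y_i^2$, summed over observations within $h$ of $x$. Integrating gives the first claim. For the second, $\rho(t)$ is the $dF_n(y)$ integral of $u(y)-u(t)$ against $\psi(t,y)$ or $\psi(y,t)$. With $I(t)=\int_{|y-t|\le h}|u'|$, it follows that $|\rho|\lesssim I$ and $h|\rho'|\lesssim I+h|u'|$. Now use $I(t)^2\le2h\int_{|y-t|\le h}u'^2$ and the bound on the number of observations in a window. □

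**Proof of Lemma 3.4.** Normalize so that $\|g\|=\|\phi\|=1$. We have
$$Q(g,\phi)=P_n(g_+\phi_+)+\sum_j\langle\phi_j,(S_j-I)g_{3-j}\rangle_n.$$
By (4) and symmetry, it suffices to treat the term $j=1$. With $u=\Pi_1g_2$ and $\xi=g_2-u$, it equals
$$\langle(S_1^T-I)\phi_1,\xi\rangle_n+\langle\phi_1,(S_1-I)u\rangle_n.\tag{22}$$
We drop the index 1 from the smoother and its associated quantities.

Put $\theta=(S^T-I)\phi_1=(w-1)\phi_1+\rho$. By Lemma 3.3 and (7),
$$\|\theta\|_2+h\|\theta'\|_2\lesssim1+\|\zeta\phi_1\|_2\lesssim1+\|\zeta\|_2\|\bar\phi\|_\infty\lesssim1+\frac{\eta+\sqrt h}b.$$
By (8), the first term of (22) is $O(\eta+\eta^2/b+\eta\sqrt h/b)$. This is $o(1)$ by (3).

In the second term, replacing $\phi_1$ by $\bar\phi$ costs $O(h\|u'\|_2)=O(h/b)$. Let $\varrho(x,y,t)=|y-t|$ if $t$ lies between $x$ and $y$, and 0 otherwise. Since $S$ reproduces linear functions, Taylor's formula gives
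$$(S-I)u(x)=\int\hat k_*(x,t)u''(t)\,dt,\qquad \hat k_*(x,t)=\int\psi(x,y)\varrho(x,y,t)\,dF_n(y).$$
The kernel $\hat k_*$ is $O(h)$ and vanishes for $|x-t|>h$. By Lemma 3.3(a) and (6), it differs by $O\{h(\eta+\vartheta(t))\}$ from
$$k_*(x,t)=\int_0^1k(x,y)\varrho(x,y,t)\,dy.$$
The function $k_*(\cdot,t)$ has variation $O(h)$. By translation invariance, its integral is $c_0h^2$ for $t\in[2h,1-2h]$, with $c_0$ constant. A second use of (6) gives
$$\int\bar\phi(x)\hat k_*(x,t)\,dF_n(x)=c_0h^2\bar\phi(t)f(t)+O(h^2)\Big\{\|\bar\phi\|_\infty\zeta(t)+\int_{|x-t|\le h}|\bar\phi'|\Big\}.$$

Integrate this against $u''$. The remainder contributes at most a constant times
$$h^2\|u''\|_2(\|\bar\phi\|_\infty\|\zeta\|_2+h\|\bar\phi'\|_2)\lesssim h^2b^{-3}(\eta+\sqrt h)\lesssim h^2b^{-5/2}.$$
For the main term, integration by parts and Assumption 2(iii) give
$$h^2\Big|\int\bar\phi fu''\Big|\lesssim h^2\{\|\bar\phi\|_\infty\|u'\|_\infty(1+\|f'\|_1)+\|\bar\phi'\|_2\|u'\|_2\}\lesssim h^2b^{-5/2}.$$
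This tends to zero by Assumption 3. □

**Proof of Lemma 4.1.** If $Pg_1=Pg_2=0$, Lemma 3.1 gives
$$\|\bar g\|_\infty+\|g_1\|_2+\|g_2\|_2+\|\Pi_1g_2\|_\infty\lesssim|g|/b.$$
Such pairs therefore form a Hilbert space under $|\cdot|$. On it, the right side of (10) is a functional of norm $O(1/b)$. The Riesz theorem gives a unique $\gamma^x$ with $|\gamma^x|\lesssim1/b$. Neither side of (10) changes when constants are added to $g$, so (10) holds for all pairs.

The right side of the second equation in (11) has derivative $O(b^{-2})$. Hence (11) and Lemma 3.1 give $\|(\gamma_j^x)'\|_2\lesssim b^{-2}$. Centering gives the uniform bound, and the Arzelà–Ascoli theorem gives compactness.

Now consider a ridge design and any sequence $x_n\to x$. Write $\gamma=\gamma^{x_n}$. By Lemma 3.1, the function $t\mapsto b^2\{\gamma_1(t)+\gamma_2(t)\}$ tends to zero in $L^2$. Along a subsequence, therefore, $b^2\gamma_1\to\Gamma$ and $b^2\gamma_2\to-\Gamma$ uniformly and weakly in $H^1$, with $\int\Gamma\,dF_0=0$.

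Take $g=(0,\varphi)$ in (10), with $\varphi$ smooth. Since $\gamma_+=\gamma_2-\Pi_1\gamma_2$,
$$\int b^2\gamma_2'(t)C_n(t)\,dt=E\varphi(Z)-\Pi_1\varphi(x_n),\qquad C_n(t)=b^{-2}E\operatorname{Cov}\{1(Z>t),\varphi(Z)\mid X\}.$$
The conditional covariance is $O(b)$ and vanishes unless $|X-t|\le b$, so $C_n$ is bounded. Let $\bar u(t)$ be the mean of $q(t,\cdot)/f_0(t)$. For $t\in(0,1)$, substituting $X=t-by$ and $Z=X+bu$ gives
$$C_n(t)\to\varphi'(t)\int_{-1}^1\int_{u>y}\{u-\bar u(t)\}q(t,u)\,du\,dy=\varphi'(t)\tau(t).$$
This convergence also holds in $L^2$. Passing to the limit,
$$\int\Gamma'\varphi'\tau=\varphi(x)-\int\varphi\,dF_0=\int\{F_0(t)-1(x\le t)\}\varphi'(t)\,dt.$$
Thus $\Gamma'(t)=\{F_0(t)-1(x\le t)\}/\tau(t)$, and centering gives $\Gamma=G(x,\cdot)$. The sequence $x_n$ was arbitrary and $G$ is continuous, so the convergence is uniform. □

**Proof of Lemma 4.2.** Consider one covariate. Put $\nu=F_n-F$ and $\Delta=\hat M-E\hat M$. By (5), $\Delta$ and $h\Delta'$ are $O(\eta)$. If $t\in[2h,1-2h]$ and $|x-t|\le h$, then
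$$\hat M(x)^{-1}=\frac{N^{-1}}{f(t)}-\frac{N^{-1}\Delta(x)N^{-1}}{f(t)^2}+O(\eta^2+\vartheta(t)).$$
Insert this into $w(t)=\int\psi(x,t)\,dF_n(x)$. The first term gives
$$1+\frac1{hf(t)}\int K_{(p)}\Big(\frac{y-t}h\Big)d\nu(y)+O(\vartheta(t)).$$
The integrand of the second has variation $O(\eta/h)$. By (6), replacing $dF_n(x)$ there by $f(t)\,dx$ costs $O(\eta^2+\vartheta(t))$. Write $\Delta$ as an integral against $\nu$ and interchange the integrals. The two terms then combine to give, for all $t\in[0,1]$,
$$w-1=\omega+L+O(\eta^2+\vartheta+\eta\iota),\qquad L(t)=\frac1{f(t)}\int J_h(y-t)\,d\nu(y),\tag{23}$$
where $J_h(u)=J(u/h)/h$. Near the endpoints we have used Lemma 3.3(b) and $|L|\lesssim\eta$. By (3), the remainder has $L^2$ norm $o(\Omega_n^{1/2})$.

Fix a continuous function $\Gamma$. Since $f$ varies by $O(h/b)$ over each boundary layer,
$$\int\omega^2\Gamma^2f=\lambda h\{f(0)\Gamma(0)^2+f(1)\Gamma(1)^2\}+o(h),\qquad \int\omega L\Gamma^2f=O(\eta h).$$
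Let $\bar J_t$ be $J_h(\cdot-t)$ minus its mean, and put $U(y,y')=\int\bar J_t(y)\bar J_t(y')\Gamma(t)^2/f(t)\,dt$. Writing $X_i$ for the values of the covariate,
$$\int L^2\Gamma^2f=n^{-2}\sum_{i,l}U(X_i,X_l).$$
The kernel $U$ is degenerate, and $|U(y,y')|\lesssim1+h^{-1}1(|y-y'|\le4h)$. The diagonal part has mean $\{\kappa\int\Gamma^2+o(1)\}/(nh)$ and variance $O(n^{-3}h^{-2})$. The off-diagonal part has mean zero and variance $O(n^{-2}h^{-1})$. Both variances are $o\{(nh)^{-2}\}$. This evaluates the two squared terms of the lemma.

For the cross term it suffices, by Cauchy–Schwarz, to show that $\|\Pi_1\{(w_2-1)\Gamma_2\}\|_2=o_p(\Omega_n^{1/2})$. We treat the three parts of (23) in turn.

- The remainder is negligible because $\Pi_1$ is bounded on $L^2$.
- The function $\Pi_1(\omega_2\Gamma_2)$ is $O(h_2/b)$ and is supported on a set of length $O(b)$. Its squared norm is $O(h_2^2/b)=o(h_2)$.
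- The value $\Pi_1(L_2\Gamma_2)(x)$ is the integral against $\nu$ of a nonrandom function of size $O(1/b)$, supported within $3b$ of $x$. Its second moment is $O\{1/(nb)\}=o(\Omega_n)$.

This proves the expansion for fixed $\Gamma_1,\Gamma_2$. Constant choices give $P(w_j-1)^2=O_p(\Omega_n)$, and uniformity follows by a finite covering. By (4) and Lemma 3.3(b), replacing $P$ by $P_n$ in this last bound costs $O\{\eta(\eta^2+\bar h)\}=o(\Omega_n)$.

It remains to prove positivity. Let $\pi_s$ be the monic orthogonal polynomial of degree $s$ for the weight $K$. It is even and has simple zeros, so $\pi_s(0)\ne0$. Projecting $u\mapsto(u-y)^s$ onto the polynomials of degree at most $p$ subtracts $\pi_s$. Evaluating the projection at $y$ gives
$$\int v(y)^TN^{-1}v(u)K(u)(u-y)^s\,du=-\pi_s(y).$$
At $y=0$ this shows that $\mu\ne0$. Since $\int K_{(p)}\pi_s=0$, it also shows that $\int J(r)r^s\,dr=\mu$. Hence $\kappa>0$. Polynomial reproduction gives
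$$\int_0^1\omega(t)t^s\,dt=h^s\int_0^1\mu(x)\,dx=h^s\{\mu+O(h)\}\ne0.$$
As $\omega(t)=\omega(1-t)$, we conclude that $\lambda>0$. □

## APPENDIX B

### Results from empirical process theory

We use the matrix Bernstein inequality [Tropp (2012), Theorem 1.4]. Let $M_i$ be independent, centered, symmetric $D\times D$ matrices with operator norms at most $r$. Suppose that $\sum_iEM_i^2$ has operator norm at most $v_0$. Applied to both signs, the inequality gives
$$\Pr\Big\{\Big\|\sum_iM_i\Big\|_{\rm op}\ge t\Big\}\le2D\exp\Big(-\frac{t^2/2}{v_0+rt/3}\Big).$$

**Proof of Lemma 3.2.** For $0<d\le1$ and $\theta\in H^1$, we have $\|\theta\|_\infty^2\lesssim d^{-1}\|\theta\|_2^2+d\|\theta'\|_2^2$. Also $|\bar g(x)-\bar g(z)|\le\sqrt b\,\|\bar g'\|_2$ when $|x-z|\le b$. For $d\le b$, Lemma 3.1 therefore gives
$$\|g_1-\bar g\|_\infty+\|g_2+\bar g\|_\infty+\sup_{|x-z|\le b}|g_1(x)+g_2(z)|\lesssim d^{-1/2}\Big(|g|+d\sum_j\|g_j'\|_2\Big).\tag{24}$$

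Consider pairs of continuous piecewise linear functions with knots $i/n^4$, modulo constant pairs with sum zero. Under $\|\cdot\|$ they form a Hilbert space of dimension at most $3n^4$. Let $\upsilon_i$ represent the functional $g\mapsto g_1(X_i)+g_2(Z_i)$. By (24), $\|\upsilon_i\|^2\lesssim1/\underline h$. Since $|g|\le\|g\|$, the operator $E(\upsilon_i\otimes\upsilon_i)$ has norm at most 1.

The centered operators $\upsilon_i\otimes\upsilon_i-E(\upsilon_i\otimes\upsilon_i)$ thus satisfy the Bernstein conditions with $r\lesssim1/\underline h$ and $v_0\lesssim n/\underline h$. Taking $t=C'n\eta$ with $C'$ large proves (4) on this space, with probability at least $1-n^{-2}/2$.

For a general $H^1$ pair, linear interpolation at the knots does not increase $\|g_j'\|_2$. It changes $g_j$ uniformly by at most $n^{-2}\|g_j'\|_2\le\eta\|g\|$. So (4) extends to all such pairs.

For (5), apply the scalar Bernstein inequality to the $O(n^2)$ intervals of length at most $5h$ with endpoints of the form $i/n$. With probability at least $1-n^{-2}/2$, for both covariates, each has $(F_n-F)$-measure $O(\sqrt{h\log n/n})=O(h\eta)$. Inner and outer approximation extends the bound to all intervals of length at most $4h$. On its supporting interval, $U$ is a difference of two monotone functions bounded by $\mathrm{TV}(U)$. Their level sets are intervals, and integrating over the levels gives (5). □
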